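\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Restricted Isometry Property Yields Gaussian Sample Complexity under Arbitrary Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prior information about the support of an $s$-sparse signal lowers the number of Gaussian measurements needed by weighted $\ell_1$-minimization from $s\log(n/s)$ to an entropy determined by the prior. Guarantees based on the restricted isometry property (RIP) do not show this saving, because they require an isometry of order at least $s$. We prove that the full saving is available to every RIP matrix. If a fixed matrix has the RIP of order $k\ge2$, with any constant below one, then for almost every ordering of its columns weighted $\ell_1$-minimization recovers signals on a support of entropy up to $ck\log(en/k)$. This is optimal up to a constant for every product prior, and the order $k$ may be smaller than the sparsity by an unbounded factor. The result follows from a general principle. After at most $\sqrt{kn}$ columns are deleted and the rest are randomly permuted and signed, every such matrix satisfies Gordon's escape theorem, up to constants, as if it were Gaussian with $k\log(en/k)$ rows. This removes the logarithmic loss from the known reductions of general recovery problems to the RIP.
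\end{abstract}

\begin{center}
\textbf{Index Terms}\\[1mm]
Compressed sensing, weighted $\ell_1$-minimization, restricted isometry property, Gaussian width, small ball probability
\end{center}

\section{Introduction}

In compressed sensing, a signal $x\in\R^n$ with at most $s$ nonzero entries is to be estimated from
\begin{equation}\label{model}
y=Ax+\zeta,\qquad \|\zeta\|_2\le\epsilon,
\end{equation}
where $A$ is a known $m\times n$ matrix and $m<n$. If $A$ has the restricted isometry property (RIP) of order proportional to $s$, with a suitable constant, then $\ell_1$-minimization solves this problem stably \cite{CRT}. A Gaussian matrix has this property once $m\gtrsim s\log(en/s)$, which is the optimal number of rows. For plain sparsity, then, the RIP captures the performance of a Gaussian matrix up to constants.

Often more is known about $x$. One may have several estimates of its support, or a probability $p_i$ that entry $i$ is nonzero. Such information can be used by solving
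\begin{equation}\label{WL1}
\min_{\tilde x}\|\tilde x\|_{1,w}\ \text{ subject to }\ \|A\tilde x-y\|_2\le\epsilon,\qquad\text{where }\ \|x\|_{1,w}=\sum_{i=1}^n w_i|x_i|,
\end{equation}
with small weights on the likely indices. For a Gaussian matrix and good weights, the number of measurements falls to the order of $\sum_i p_i\log(e/p_i)$, which can be as small as $s$.

The RIP theory of \eqref{WL1} gives much less. Needell, Saab and Woolf \cite{NSW} treat arbitrary weights and show that accurate prior information relaxes the bound on the isometry \emph{constant}. The required \emph{order}, however, remains above $2s$, and this forces $m\gtrsim s\log(en/s)$ for any fixed isometry constant. One is left to wonder whether the saving is special to random matrices. In this work we show that it is not. It holds for every RIP matrix, provided that the prior information is in typical position relative to the columns.

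\subsection{Prior Work}

RIP conditions for recovery with one support estimate were given in \cite{VL,FMSY} and sharpened in \cite{CLW}. The paper \cite{NSW} allows any number of estimates, and its authors ask how the weights should depend on a prior distribution and what the resulting sample complexity is. For Gaussian matrices these questions are well understood \cite{KXAH,MS,BW,DJRV}. In particular, weights that grow like the square root of a logarithm appear in \cite{BW}, and the weights optimized in \cite{DJRV} behave like $\sqrt{\log(1/p_i)}$ for small $p_i$. One can also assume a weighted RIP adapted to the prior \cite{RW}, but this is a separate hypothesis that has to be verified for each prior and ensemble.

The closest earlier results use the RIP as a black box for other problems. A random matrix that preserves each fixed norm with probability $1-e^{-Ck\log(en/k)}$ has the RIP of order $k$ \cite{BDDW}. In the other direction, Krahmer and Ward \cite{KW} showed that an RIP matrix of order $k$ with random column signs preserves the norms of $e^{ck}$ given points. Oymak, Recht and Soltanolkotabi \cite{ORS} and Mendelson \cite{Men} extended this to arbitrary sets, under multiscale hypotheses that include an RIP of order proportional to the squared Gaussian width of the set. All of these reductions reach complexity $k$, whereas a Gaussian matrix with the same RIP reaches $k\log(en/k)$. The lost factor is exactly the size of the saving offered by support information, so they cannot detect that saving.

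Random subsets of the columns of a fixed matrix have been studied under coherence conditions \cite{Tropp,BMW}, and random permutations combined with orthogonal transforms are studied in \cite{Chi}. These results rely on properties of the matrix other than the RIP.

\subsection{Contribution}

Our main result, Theorem \ref{thm:main}, closes the logarithmic gap for the lower bounds on which recovery depends. It assumes only the RIP of one order $k\ge2$ with a constant below one, and it applies to every set of squared Gaussian width up to $ck\log(en/k)$. Theorem \ref{thm:weighted} is the consequence for \eqref{WL1}. It gives explicit weights for an arbitrary support prior, and its first part requires no change to the matrix beyond the order of its columns. To our knowledge, it is the first guarantee for \eqref{WL1} under the standard RIP in which the order may be far below the sparsity.

We also show that the results are sharp. The entropy bound is optimal up to a constant for every product prior. Neither the permutation nor the exceptional columns can be dropped from Theorem \ref{thm:main}, and its two-sided analogue is false.

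\subsection{Organization}

Section \ref{sec:existing} recalls the results with which ours should be compared. Section \ref{sec:main} states and proves the new theorems. Section \ref{sec:sharp} gives the lower bound and the counterexamples, and Section \ref{sec:discussion} lists what remains open.

\section{Existing Results for Restricted Isometries}\label{sec:existing}

We write $[n]=\{1,\dots,n\}$, and $x_S$ for the vector equal to $x$ on $S$ and zero elsewhere. Logarithms are natural. The Gaussian width of a nonempty bounded set $T$ is $\omega(T)=\E\sup_{z\in T}\langle g,z\rangle$, where $g$ is a standard Gaussian vector.

\begin{definition}
The restricted isometry constant $\delta_k$ of $A$ is the least $\delta\ge0$ for which every $k$-sparse vector $u$ satisfies
\[
(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2 .
\]
\end{definition}

For exactly sparse signals, the main result of \cite{NSW} reads as follows.

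\begin{thm}[Needell, Saab and Woolf \cite{NSW}]\label{thm:NSW}
Let $x$ have support $S$ with $|S|=s$. Let $\widetilde T_1,\dots,\widetilde T_N$ be disjoint sets with $|\widetilde T_j|=\rho_js$ and $|\widetilde T_j\cap S|=\alpha_j|\widetilde T_j|$. Use the weight $b_j$ on $\widetilde T_j$ and the weight $b_0=1$ elsewhere, where $1\ge b_1\ge\dots\ge b_N\ge0$, and set
\[
K_N=b_N+\sum_{j=1}^N(b_{j-1}-b_j)\Big(1+\sum_{i=j}^N\rho_i(1-2\alpha_i)\Big)^{1/2}.
\]
Suppose that $a>1$, $as\in\mathbb Z$, $a\ge\sum_j\rho_j(1-\alpha_j)$ and $K_N^2(1+\delta_{as})<a(1-\delta_{(a+1)s})$. Then the solution of \eqref{WL1} satisfies $\|\hat x-x\|_2\le C\epsilon$, where $C$ depends on $a$, $K_N$ and the two isometry constants.
\end{thm}

\begin{thm}[Krahmer and Ward \cite{KW}]\label{thm:KW}
Let $T\subset\R^n$ be finite, let $\eta,\varepsilon\in(0,1)$, and suppose that $\delta_k\le\varepsilon/4$ for some $k\ge40\log(4|T|/\eta)$. If $\sigma$ is uniform on $\{\pm1\}^n$, then with probability at least $1-\eta$,
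\[
(1-\varepsilon)\|z\|_2^2\le\|A\operatorname{diag}(\sigma)z\|_2^2\le(1+\varepsilon)\|z\|_2^2\qquad\text{for all }z\in T .
\]
\end{thm}

\begin{remark}\label{rem:gordon}
The benchmark is Gordon's escape theorem \cite{Gordon}. If $G$ has $m$ rows and independent $N(0,1/m)$ entries, and $T$ is a subset of the unit sphere with $\omega(T)^2\le cm$, then $\inf_{z\in T}\|Gz\|_2\ge1/2$ with probability at least $1-2e^{-cm}$. Such a matrix typically has $\delta_k\le1/2$ when $m=Ck\log(en/k)$. Hence the most that the RIP of order $k$ could imply is an escape theorem at the level $\omega(T)^2\asymp k\log(en/k)$.
\end{remark}

\section{Recovery at the Gaussian Rate from a Fixed Matrix}\label{sec:main}

Section \ref{sec:statements} contains the statements, and Sections \ref{sec:proof} and \ref{sec:proofweighted} contain the proofs. Throughout,
\[
2\le k\le n,\qquad \delta_k\le\delta<1,\qquad r=k\log(en/k).
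\]
The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line. Numbered constants keep their values. A \emph{random signed permutation} is the matrix $\Pi$ given by $\Pi e_i=\sigma_ie_{\pi(i)}$, where $\pi$ is a uniform permutation and the $\sigma_i$ are independent uniform signs, independent of $\pi$.

\subsection{Arbitrary Sets and Arbitrary Weights}\label{sec:statements}

\begin{thm}\label{thm:main}
Let $A$ be any $m\times n$ matrix with $\delta_k\le\delta<1$. There is a set $E\subset[n]$ with $|E|\le\frac12\sqrt{kn}$, depending only on $A$, $k$ and $\delta$, for which the following hold.
\begin{enumerate}
\item[(i)] For every nonempty bounded $T\subset\R^n$, with probability at least $1-Ce^{-cr}$,
\begin{equation}\label{maini}
\|(\Pi z)_{E^c}\|_2\le C\Big(\|A\Pi z\|_2+\frac{\omega(T)}{\sqrt r}\Big)\qquad\text{for all }z\in T.
\end{equation}
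\item[(ii)] Let $A'$ consist of the $n'=n-|E|$ columns of $A$ outside $E$, and let $\Pi'$ be a random signed permutation of size $n'$. For every nonempty bounded $T\subset\R^{n'}$, with probability at least $1-Ce^{-cr}$,
\begin{equation}\label{mainii}
\|z\|_2\le C\Big(\|A'\Pi'z\|_2+\frac{\omega(T)}{\sqrt r}\Big)\qquad\text{for all }z\in T.
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}
If $T$ lies in the unit sphere and $\omega(T)^2\le cr$, then \eqref{mainii} gives $\inf_{z\in T}\|A'\Pi'z\|_2\ge c$. This attains the benchmark of Remark \ref{rem:gordon}. For finite sets it allows $e^{ck\log(en/k)}$ points, compared with $e^{ck}$ in Theorem \ref{thm:KW}.
\end{remark}

\begin{remark}
Let $T$ be the set of unit descent directions of a convex regularizer at $x$. If $\omega(T)^2\le cr$, then by \eqref{mainii} constrained minimization of the regularizer with the matrix $A'\Pi'$ has error at most $C\epsilon$. Thus the Gaussian guarantees obtained from width calculations, such as those for low-rank matrices in \cite{CRPW}, transfer with $m$ replaced by $cr$. A matrix with an order-optimal number of rows for the RIP becomes order-optimal, in this sense, for all of these problems.
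\end{remark}

We now turn to support information. Given numbers $p_1,\dots,p_n\in[1/n,1]$, define
\begin{equation}\label{weights}
w_i=\sqrt{\log(e/p_i)},\qquad H(S)=\sum_{i\in S}\log(e/p_i).
\end{equation}
We call $H(S)$ the entropy of the support $S$. No assumption is made that the $p_i$ are correct.

\begin{thm}\label{thm:weighted}
There is $c_0=c_0(\delta)>0$ such that the following holds for every matrix $A$ with $\delta_k\le\delta<1$ and every $p$ with $\sum_ip_i\le c_0r$.
\begin{enumerate}
\item[(i)] Fix $S\subset[n]$ with $H(S)\le c_0r$, and put the columns of $A$ in uniformly random order. With probability at least $1-Cn^{-c}$, for all $x\in\R^n$ and all data as in \eqref{model}, every solution of \eqref{WL1} with the weights \eqref{weights} satisfies
\begin{equation}\label{errl1}
\|\hat x-x\|_{1,w}\le2\sqrt r\,\epsilon+4\|x_{S^c}\|_{1,w}.
\end{equation}
\item[(ii)] Use $A'$ and $n'$ in place of $A$ and $n$, again with the columns in random order. With probability at least $1-Ce^{-cr}$, the bound \eqref{errl1} holds simultaneously for all $S$ with $H(S)\le c_0r$, and so does
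\begin{equation}\label{errl2}
\|\hat x-x\|_2\le C\big(\epsilon+r^{-1/2}\|x_{S^c}\|_{1,w}\big).
\end{equation}
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:entropy}
Suppose that $S$ is random with $\Prob(i\in S)\le p_i$, with any dependence among the indices. Then both $\sum_ip_i$ and $\E H(S)$ are at most
\[
\mathcal H=\sum_{i=1}^np_i\log(e/p_i).
\]
By Markov's inequality, the hypotheses hold with probability at least $1-\eta$ when $\mathcal H\le\eta c_0r$ and $\eta\le1$. Proposition \ref{prop:lower} shows that a condition of the form $\mathcal H\lesssim r$ is necessary for product priors.
\end{remark}

In the setting of Theorem \ref{thm:NSW}, part (i) is a statement about the unmodified matrix.

\begin{cor}\label{cor:estimates}
Let $\widetilde T_1,\dots,\widetilde T_N$ be disjoint estimates of a nonempty support $S$, and let $\widetilde T_0$ contain the remaining indices. Put $s_j=|\widetilde T_j\cap S|$, and on each nonempty $\widetilde T_j$ put $\alpha_j=s_j/|\widetilde T_j|$ and $p_i=\max\{\alpha_j,1/n\}$. Suppose that
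\[
\sum_{j:\,s_j>0}s_j\log(e/\alpha_j)\le\tfrac12c_0\,k\log(en/k).
\]
Then \eqref{errl1} holds for the matrix $A$ itself, for all but a fraction $Cn^{-c}$ of the configurations $(S,\widetilde T_1,\dots,\widetilde T_N)$ with the given values of $|\widetilde T_j|$ and $s_j$.
\end{cor}

\begin{proof}
The sum on the left is $H(S)$, and $\sum_ip_i\le|S|+1\le2H(S)$. The configurations form one orbit of the symmetric group, so choosing one uniformly is equivalent to permuting the columns at random.
\end{proof}

\begin{remark}
Suppose that $n/s$ is large, and that one estimate of size $O(s)$ misses at most $s/\log(en/s)$ indices of $S$. Then $H(S)=O(s)$, and an isometry of order
\[
k=O\Big(1+\frac{s}{\log(en/s)}\Big)
\]
suffices. Theorem \ref{thm:NSW}, which covers every configuration, requires order above $2s$. The accuracy of the estimate may be any positive constant, and the usual threshold of $1/2$ plays no role.
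\end{remark}

\begin{remark}
Suppose that $1\le s\le N\le n'$ and $s\log(eN/s)\le c_0r/2$. Then, with probability at least $1-Ce^{-cr}$, a random choice of $N$ columns of $A'$ recovers \emph{all} $s$-sparse vectors by unweighted $\ell_1$-minimization. To see this, take $p_i=s/N$ for $i\le N$ and $p_i=1/n'$ otherwise, and restrict inequality \eqref{nsp} below to vectors supported on $[N]$. The case $k=2$ is already of interest. Any $e^{\Omega(m)}$ unit vectors in $\R^m$ whose pairwise inner products are at most $\delta$ in modulus have $r\asymp m$. So random columns from any such code, outside its exceptional set, recover sparse vectors at the Gaussian rate.
\end{remark}

\subsection{Proof of Main Result}\label{sec:proof}

A net argument for Theorem \ref{thm:main} would ordinarily bound $\|A\Pi u\|_2$ from above on the increments of the net. No such bound holds at the required probability (see Section \ref{sec:examples}). We therefore replace $\|A\,\cdot\,\|_2$ by a smaller seminorm $\Phi_t$ whose two tails can both be controlled.

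\medskip\noindent\textbf{Proof Roadmap.}
\begin{itemize}
\item \emph{Lemmas \ref{lem:sorted} and \ref{lem:upper} -- Upper tail.} The seminorm is unlikely to be large on a randomly permuted vector.
\item \emph{Lemmas \ref{lem:sums}--\ref{lem:lower} -- Lower tail.} The RIP gives a small ball probability $e^{-cr}$ for one block of about $k/2$ entries. A dimension-free inequality for sums passes this to many blocks. This controls everything except the largest entries of a vector.
\item \emph{Lemmas \ref{lem:cover} and \ref{lem:exceptional} -- Largest entries.} A decomposition of the columns shows that the seminorm is bounded below on sparse vectors, apart from a small set $E$ of coordinates.
\item A chaining argument combines the three parts.
\end{itemize}

\noindent\textbf{Proof Notation.}
After dividing $A$ by $\sqrt{1+\delta}$, we may assume that
\begin{equation}\label{rip}
\kappa\|u\|_2\le\|Au\|_2\le\|u\|_2\quad\text{for $k$-sparse }u,\qquad\kappa=\sqrt{(1-\delta)/(1+\delta)}.
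\end{equation}
The columns $a_j$ then have norm at most one. Split a vector $v$ into blocks of $k$ entries in order of decreasing modulus. The Euclidean norms of all blocks but the first sum to at most $\|v\|_1/\sqrt k$. This gives the standard bounds
\begin{equation}\label{blocks}
\|Av\|_2\le\|v\|_2+\frac{\|v\|_1}{\sqrt k},\qquad \kappa\|v\|_2\le\|Av\|_2+\frac{2\|v\|_1}{\sqrt k}.
\end{equation}
Set
\[
\Lambda=n/k,\qquad L=\log(e\Lambda)=r/k,\qquad q=\lfloor k/2\rfloor\ge k/3,\qquad n_0=\lceil k\Lambda^{3/4}\rceil .
\]
We may assume that $\Lambda\ge\Lambda_0$ for a large constant $\Lambda_0(\kappa)$, and we use this without further comment. Indeed, if $n<2\Lambda_0$, then $r\le n$ is bounded and both theorems are vacuous for large $C$. If $n\ge2\Lambda_0$ and $\Lambda<\Lambda_0$, we replace $k$ by the smaller order $\lfloor n/\Lambda_0\rfloor\ge2$, which reduces $r$ by a factor of at most $2\Lambda_0$.

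Let $v_1^*\ge\dots\ge v_n^*$ be the moduli of the entries of $v$. Define
\[
\tau(v)=\Big(\sum_{i\ge q}(v_i^*)^2\Big)^{1/2},\qquad \|v\|_*=\sum_{i=1}^n\lambda_iv_i^*,\qquad\lambda_i=\sqrt{\log(en/i)} .
\]
The norm $\|\cdot\|_*$ is the sorted $\ell_1$ norm used in \cite{BLT}, and $K$ denotes its unit ball. For $t\ge1$ let
\[
\Phi_t(z)=\min_{v\in\R^n}\Big\{\|A(z-v)\|_2+\|v\|_2+t^{-1/2}\|v\|_*\Big\}.
\]
This is a seminorm, and
\begin{equation}\label{phi}
\Phi_t(z)\le\|Az\|_2,\qquad \Phi_{t'}(z)\le\Phi_t(z)\le\sqrt{t'/t}\;\Phi_{t'}(z)\quad\text{for }t'\ge t.
\end{equation}
We write $D(\nu\|\mu)$ for relative entropy, and use the Donsker--Varadhan inequality
\begin{equation}\label{DV}
\E_\nu f\le D(\nu\|\mu)+\log\E_\mu e^f .
\end{equation}
We also use three published results, all with absolute constants.
\begin{itemize}
\item \emph{Sudakov's inequality} \cite[Section 7.4]{Ver}. A bounded set $T$ can be covered by at most $\exp(C\omega(T)^2)$ Euclidean balls of radius one.
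\item \emph{Talagrand's majorizing measure theorem} \cite[Section 8.6]{Ver}. There are sets $\mathcal N_j\subset T$ with $|\mathcal N_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\dist(z,\mathcal N_j)\le C\omega(T)$ for all $z\in T$.
\item \emph{A small ball bound for random signs} \cite[Corollary 2.4]{RV}. For every nonzero matrix $M$ and every vector $y$,
\begin{equation}\label{HW}
\Prob\big(\|M\sigma-y\|_2<\tfrac12\|M\|_F\big)\le2\exp\big(-c\|M\|_F^2/\|M\|_{\rm op}^2\big).
\end{equation}
\end{itemize}

Part (a) of the first lemma is a known type of estimate; compare \cite{BLT}.

\begin{lemma}[The Sorted Norm]\label{lem:sorted}
\leavevmode
\begin{enumerate}
\item[(a)] If $M$ has $n$ columns, each of norm at most $b$, then $MK$ can be covered by at most $\exp(C_0b^2)$ balls of radius one, where $C_0$ is absolute.
\item[(b)] Let $\mu$ be uniform on $\{\pm e_j:j\in U\}$, where $|U|\ge n/2$. Then the mean $\bar\nu$ of any probability measure $\nu$ on this set satisfies $\|\bar\nu\|_*^2\le28D(\nu\|\mu)$.
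\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Sudakov's inequality and scaling, it suffices to show that $\omega(MK)\le3$ when $b=1$. Let $y=M^Tg$ and $Y=n^{-1}\sum_je^{y_j^2/4}$. Then $Y\ge1$ and $\E Y\le\sqrt2$. Since $i\,e^{(y_i^*)^2/4}\le nY$, we have $(y_i^*)^2\le4\log(nY/i)\le4Y\lambda_i^2$. Hence $\langle y,v\rangle\le2\sqrt Y$ on $K$, and $\E\,2\sqrt Y<3$.

(b) We have $\|\bar\nu\|_*=\langle y,\bar\nu\rangle$ for some signed rearrangement $y$ of $(\lambda_i)$. For $\xi\sim\mu$, the variable $Z=\langle y,\xi\rangle$ is symmetric, and
\[
\E_\mu e^{Z^2/2}\le\frac2n\sum_{i=1}^n\sqrt{en/i}\le4\sqrt e<7 .
\]
Thus $\E_\mu Z^{2j}\le7\cdot2^jj!$. As $(2j)!\ge2^j(j!)^2$, expanding the exponential gives $\E_\mu e^{\beta Z}\le e^{7\beta^2}$. By \eqref{DV}, $\beta\|\bar\nu\|_*\le D(\nu\|\mu)+7\beta^2$. Now take $\beta=\|\bar\nu\|_*/14$.
\end{proof}

The next proof conditions on a bad event and applies the chain rule for entropy, as in Marton's approach to concentration \cite{Marton}.

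\begin{lemma}[Upper Tail]\label{lem:upper}
For every $u\in\R^n$ and $t\ge1$, we have $\Prob(\Phi_t(\Pi u)>13\|u\|_2)\le2e^{-t}$.
\end{lemma}

\begin{proof}
First let $u$ be a unit vector supported on the first $\lceil n/2\rceil$ coordinates. Suppose that the event $\{\Phi_t(\Pi u)>9\}$ has probability at least $e^{-t}$, and let $Q$ be the law of $\Pi$ conditioned on it. Put $\xi_i=\Pi e_i$. Let $\mu_i$ and $\nu_i$ be the conditional laws of $\xi_i$ given $\xi_1,\dots,\xi_{i-1}$ under $\Prob$ and $Q$, respectively. For $i\le\lceil n/2\rceil$, the law $\mu_i$ is as in Lemma \ref{lem:sorted}(b). The chain rule gives
\[
\sum_i\E_QD(\nu_i\|\mu_i)\le D(Q\|\Prob)\le t .
\]
Set $v=\sum_iu_i\bar\nu_i$. By Cauchy--Schwarz and Lemma \ref{lem:sorted}(b), $\E_Q\|v\|_*^2\le28t$. Under $Q$, the vector $\Pi u-v=\sum_iu_i(\xi_i-\bar\nu_i)$ is a sum of martingale differences. Since $\|\xi_i\|_2=1$ and $\|A\xi_i\|_2\le1$,
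\[
\E_Q\|A(\Pi u-v)\|_2^2\le1,\qquad\E_Q\|\Pi u-v\|_2^2\le1 .
\]
Therefore $\E_Q\Phi_t(\Pi u)\le1+2+\sqrt{28}<9$, a contradiction.

By symmetry, the same bound holds for any support of size at most $\lceil n/2\rceil$. Split a general $u$ into two such pieces and use $9\sqrt2<13$.
\end{proof}

The next lemma says that a small ball bound survives weighted summation, with no loss that depends on the dimension or on the number of terms. Its proof uses a Gaussian auxiliary variable to write a quadratically tilted measure as a mixture of product measures. This is the Hubbard--Stratonovich device, used in related ways in \cite{BB,Eldan}.

\begin{lemma}[Small Balls for Sums]\label{lem:sums}
Let $X_1,\dots,X_J$ be independent, centered, finitely valued random vectors in the unit ball of $\R^m$. Suppose that $0<\rho\le1$, $R\ge3$, and $\Prob(\|X_j-y\|_2<\rho)\le e^{-R}$ for all $j$ and $y$. Then for every unit vector $\alpha\in\R^J$ and every $y\in\R^m$,
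\[
\Prob\Big(\Big\|\sum_j\alpha_jX_j-y\Big\|_2\le\frac\rho2\Big)\le e^{-\rho^2R/64}.
\]
\end{lemma}

\begin{proof}
Put $W=\sum_j\alpha_jX_j$, $Z=W-y$ and $\beta=R/8$. Let $Q$ have density proportional to $e^{-\beta\|Z\|_2^2/2}$ with respect to the law of $X=(X_1,\dots,X_J)$, and let $V=\E_Q\|Z\|_2^2$. Nonnegativity of $D(Q\|\Prob)$ gives $\E e^{-\beta\|Z\|_2^2/2}\le e^{-\beta V/2}$. By Markov's inequality,
\[
\Prob(\|Z\|_2\le\rho/2)\le\exp(\beta\rho^2/8-\beta V/2).
\]
It therefore suffices to prove that $V\ge\rho^2/2$, and we may assume that $V\le1$.

From now on, let $X$ have law $Q$. Its orthogonal projection onto the subspace
\[
\mathcal V=\Big\{(h_1,\dots,h_J)\in(\R^m)^J:\sum_j\alpha_jh_j=0\Big\}
\]
is $X^\perp=(X_j-\alpha_jW)_j$. Let $G$ be an independent standard Gaussian vector in $\mathcal V$, and set $Y=\beta X^\perp+\sqrt\beta\,G$. As a function of $X$, the likelihood of $Y$ is proportional to $\exp(\langle Y,X\rangle-\beta\|X^\perp\|_2^2/2)$. Moreover,
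\[
\|X^\perp\|_2^2+\|W\|_2^2=\sum_j\|X_j\|_2^2 .
\]
By Bayes' rule, the $X_j$ are therefore independent given $Y$. If $\mu_j$ is the original law of $X_j$, then its conditional law $\nu_j$ has density proportional to $e^{f_j}$ with respect to $\mu_j$, where
\[
f_j(x)=\langle Y_j+\beta\alpha_jy,x\rangle-\tfrac\beta2\|x\|_2^2 .
\]
Since $\mu_j$ is centered, Jensen's inequality gives
\[
D(\nu_j\|\mu_j)=\E_{\nu_j}f_j-\log\E_{\mu_j}e^{f_j}\le\E_{\nu_j}f_j+\tfrac\beta2 .
\]
Now $Y_j+\beta\alpha_jy=\beta(X_j-\alpha_jZ)+\sqrt\beta\,G_j$, and $G$ is independent of $X$. Averaging over $Y$, we obtain
\[
\E D(\nu_j\|\mu_j)\le\tfrac\beta2\E_Q\|X_j\|_2^2-\beta\alpha_j\E_Q\langle Z,X_j\rangle+\tfrac\beta2\le2\beta .
\]
Let $B_j$ be the open ball of radius $\rho$ about the mean $\bar\nu_j$. Then $\mu_j(B_j)\le e^{-R}$. Applying \eqref{DV} to $f=R\one_{B_j}$ yields
\[
\E\,\nu_j(B_j)\le\frac{2\beta+\log2}{R}\le\frac12 .
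\]
Thus $\E\|X_j-\bar\nu_j\|_2^2\ge\rho^2/2$. Finally, conditional independence gives
\[
V\ge\E\big\|Z-\E[Z\mid Y]\big\|_2^2=\sum_j\alpha_j^2\,\E\|X_j-\bar\nu_j\|_2^2\ge\rho^2/2 . \qedhere
\]
\end{proof}

The factor $\log(en/k)$ enters through the following form of the usual packing argument \cite{FPRU,DIPW}.

\begin{lemma}[One Block]\label{lem:block}
Let $U\subset[n]$ with $|U|\ge q\Lambda^{1/5}$. Form $u$ by placing $q$ fixed numbers of modulus at least $b>0$ at uniformly random distinct positions in $U$, with independent random signs. Then for every $y$,
\[
\Prob\big(\|Au-y\|_2<\tfrac12\kappa b\sqrt q\big)\le e^{-r/40}.
\]
\end{lemma}

\begin{proof}
If two outcomes $u$ and $u'$ lie in this event, then $\|u-u'\|_2<b\sqrt q$ by \eqref{rip}. If their supports share $l$ points, then $\|u-u'\|_2^2\ge2(q-l)b^2$, so $l>q/2$. Fix one such $u'$. The probability that the support of $u$ meets that of $u'$ in more than $q/2$ points is at most
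\[
2^q(q/|U|)^{q/2}\le(4\Lambda^{-1/5})^{k/6}\le e^{-r/40}. \qedhere
\]
\end{proof}

\begin{lemma}[Small Balls for Sparse and Spread Vectors]\label{lem:smallball}
There is $c_1=c_1(\kappa)>0$ such that the following hold for all $y\in\R^m$.
\begin{enumerate}
\item[(a)] If $z$ is $n_0$-sparse, then $\Prob\big(\|A\Pi z-y\|_2<\kappa\tau(z)/8\big)\le2e^{-c_1r}$.
\item[(b)] If $2\sqrt{kn}\,\|z\|_\infty^2\le\|z\|_2^2$, then $\Prob\big(\|A\Pi z-y\|_2<\kappa\|z\|_2/24\ \big|\ \pi\big)\le2e^{-c_1r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $z=z^*$ and $\tau(z)>0$. Let $I_j=\{(j-1)q+1,\dots,jq\}$ and $b_j=z_{jq}$, for those $j\ge1$ with $z_{jq}>0$. There are at most $n_0/q$ such blocks. With $\Sigma=\sum_jb_j^2$, we have $\tau(z)^2\le q\Sigma$.

Suppose first that $b_1^2\ge\Sigma/4$. Condition on $\Pi e_i$ for $q<i\le n_0$. At least $n/2$ positions remain for the first block. Lemma \ref{lem:block} gives the claim, because $\frac12\kappa b_1\sqrt q\ge\kappa\tau(z)/4$.

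Now suppose that $b_1^2<\Sigma/4$. Call a block $j\ge2$ \emph{flat} if $b_{j-1}\le2b_j$. The other blocks with $j\ge2$ satisfy $b_j^2<b_{j-1}^2/4$, so they contribute at most $\Sigma/4$ to $\Sigma$. Hence the flat blocks contribute at least $\Sigma/2$.

Distribute the indices $i>n_0$, on which $z$ vanishes, as evenly as possible among the flat blocks. This gives disjoint sets $\widehat I_j\supset I_j$ with
\[
|\widehat I_j|\ge\frac{nq}{2n_0}\ge q\Lambda^{1/5}.
\]
Condition on the sets $\pi(\widehat I_j)$, and on $\Pi e_i$ for all $i$ outside $\bigcup_j\widehat I_j$. For flat $j$, the vectors
\[
X_j=\frac{A\Pi z_{I_j}}{2b_j\sqrt q}
\]
are then independent and centered. The entries of $z_{I_j}$ lie between $b_j$ and $2b_j$, so $\|X_j\|_2\le1$. By Lemma \ref{lem:block}, the $X_j$ satisfy the hypothesis of Lemma \ref{lem:sums} with $\rho=\kappa/4$ and $R=r/40$. Apply that lemma with $\alpha_j$ proportional to $b_j$. It bounds by $e^{-cr}$ the probability that $A\Pi z$ lies in any given ball of radius
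\[
\frac\kappa8\cdot2\sqrt q\,\Big(\sum_{j\text{ flat}}b_j^2\Big)^{1/2}\ge\frac{\kappa\tau(z)}8 .
\]

(b) Let $d=\lfloor c'r\rfloor$, where $c'=c'(\kappa)>0$ is small enough that $(1+8/\kappa)^de^{-r/40}<1/2$. We claim that for every subspace $F\subset\R^m$ of dimension at most $d$, the set
\[
U=\{j:\dist(a_j,F)\le\kappa/8\}
\]
has fewer than $\sqrt{kn}$ elements. If not, form $u$ as in Lemma \ref{lem:block} with all $q$ numbers equal to $q^{-1/2}$. The random signs give $\E\dist(Au,F)^2\le\kappa^2/64$. Since $\|Au\|_2\le1$, with probability at least $3/4$ the point $Au$ is at distance less than $\kappa/4$ from the unit ball of $F$. This ball has a $\kappa/4$-net of at most $(1+8/\kappa)^d$ points. Lemma \ref{lem:block} then gives $3/4\le(1+8/\kappa)^de^{-r/40}$, a contradiction.

Now fix $\pi$ and take $\|z\|_2=1$. Let $M$ have columns $z_ia_{\pi(i)}$, so that $A\Pi z=M\sigma$ and $\|M\|_F\le1$. Let $F$ be spanned by the first $\min\{d,m\}$ left singular vectors of $M$, and let $P$ be the orthogonal projection onto $F^\perp$. Then $\|PM\|_{\rm op}^2\le1/(d+1)$. By the claim,
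\[
\|PM\|_F^2\ge\frac{\kappa^2}{64}\big(1-\sqrt{kn}\,\|z\|_\infty^2\big)\ge\frac{\kappa^2}{128}.
\]
Apply \eqref{HW} to $PM$ and $Py$.
\end{proof}

From now on we fix $t=\theta r$, where $\theta=\min\{1,c_1/(C_0+1)\}$.

\begin{lemma}[Lower Tail]\label{lem:lower}
There is $c_2=c_2(\kappa)>0$ such that $\Prob(\Phi_t(\Pi z)<c_2\tau(z))\le4e^{-t}$ for all $z\in\R^n$.
\end{lemma}

\begin{proof}
If $\Phi_t(x)<\eta$, then $Ax$ is at distance less than $\eta$ from $\eta\sqrt t\,AK$. By Lemma \ref{lem:sorted}(a), this set is covered by $e^{C_0t}$ balls of radius $\eta$. So every random vector $x$ satisfies
\begin{equation}\label{transfer}
\Prob(\Phi_t(x)<\eta)\le e^{C_0t}\sup_y\Prob(\|Ax-y\|_2<2\eta).
\end{equation}
By the choice of $\theta$, we have $e^{C_0t}e^{-c_1r}\le e^{-t}$.

Assume that $\tau(z)=1$, and write $z=z'+z''$, where $z'$ keeps the $n_0$ largest entries. Then $\|z''\|_\infty^2\le1/(n_0-q)\le2/(k\Lambda^{3/4})$. Put $\varepsilon=\kappa/1000$.

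If $\|z''\|_2\ge\varepsilon$, then $z''$ satisfies the hypothesis of Lemma \ref{lem:smallball}(b). Apply that bound conditionally on $\pi$ and on the signs attached to $z'$, absorbing $A\Pi z'$ into $y$. Then \eqref{transfer} gives $\Prob(\Phi_t(\Pi z)<\kappa\varepsilon/48)\le2e^{-t}$.

If $\|z''\|_2<\varepsilon$, then $\tau(z')\ge1/2$. By Lemma \ref{lem:smallball}(a) and \eqref{transfer}, $\Phi_t(\Pi z')\ge\kappa/32$ except with probability $2e^{-t}$. By Lemma \ref{lem:upper}, $\Phi_t(\Pi z'')\le13\varepsilon\le\kappa/64$ except with probability $2e^{-t}$. When both bounds hold, $\Phi_t(\Pi z)\ge\kappa/64$.
\end{proof}

It remains to control the largest entries, which $\tau$ does not see. This part is deterministic. Lemma \ref{lem:sorted}(a) covers the set below by $e^{O(kL)}$ balls, and we need to reduce this to $e^{L/2}$. We do so by an energy argument in the spirit of weak regularity \cite{FK}.

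\begin{lemma}[Covering]\label{lem:cover}
The set $\mathcal Y=\{Av:\|v\|_2\le1,\ \|v\|_*\le\sqrt r\}$ can be covered by at most $\sqrt\Lambda$ balls of radius $C_1$, where $C_1$ is absolute.
\end{lemma}

\begin{proof}
We first construct a matrix $M$, with columns of norm at most $k^{-1/2}$, such that
\begin{equation}\label{residual}
\|(A-M)v\|_2\le\frac{10n_0}{\sqrt k}\|v\|_\infty+\frac6{\sqrt r}\|v\|_*\qquad\text{for all }v\in\R^n .
\end{equation}
For nonempty $V\subset[n]$, put $d_V=\sqrt k\,A\one_V/|V|$. If $|V|\ge k$, then averaging \eqref{rip} over the $k$-subsets of $V$ gives $\|d_V\|_2\le1$. If $|V|<k$, then $\sqrt k\,\|A\one_V\|_2\le k$.

Let $\gamma=4/\log\Lambda$, and start with $I=[n]$. While $|I|\ge n_0$, perform the following step. Choose $U\subset I$ with $|U|\ge k$ to maximize $\|d_U\|_2^2+\gamma\log|U|$. Comparison with $I$ shows that $|U|\ge e^{-1/\gamma}|I|\ge k\sqrt\Lambda$. Put $f_j=2\langle d_U,\sqrt k\,a_j-d_U\rangle$, so that $\sum_{j\in U}f_j=0$. For $V\subset U$ with $|V|\ge k$, maximality gives
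\begin{equation}\label{energy}
\|d_V-d_U\|_2^2+\frac1{|V|}\sum_{j\in V}f_j=\|d_V\|_2^2-\|d_U\|_2^2\le\gamma\log\frac{|U|}{|V|}.
\end{equation}
Let $W$ consist of the $\lceil|U|/2\rceil$ indices of $U$ with the largest $f_j$. By \eqref{energy}, the mean of $f$ on $W$ is at most $\gamma\log2$. Since $|W|\le2|U\setminus W|$, its mean on $U\setminus W$ is at least $-\gamma\log4$. Hence $f_j\ge-\gamma\log4$ for every $j\in W$. Returning to \eqref{energy}, we find that
\[
\|d_V-d_U\|_2^2\le\gamma\log(8|W|/|V|)\qquad\text{for }V\subset W,\ |V|\ge k .
\]
Set the columns of $M$ indexed by $W$ equal to $d_U/\sqrt k$, and remove $W$ from $I$. This ends the step. Treating the case $|V|<k$ by the triangle inequality, we see that every nonempty $V\subset W$ satisfies
\begin{equation}\label{cell}
\sqrt k\,\|(A-M)\one_V\|_2\le2k+|V|\sqrt{\gamma\log(8|W|/|V|)} .
\end{equation}

The process removes at most $2\sqrt\Lambda$ sets $W$ and stops with $|I|<n_0$. Set the remaining columns of $M$ to zero. For $V\subset I$ we then have $\sqrt k\,\|(A-M)\one_V\|_2\le n_0$.

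For a general nonempty $V$, sum these bounds over its intersections with $I$ and with the sets $W$. The constant terms total at most $n_0+4k\sqrt\Lambda\le5n_0$. For the other terms, use the concavity of $x\mapsto\sqrt{\log(8x)}$ on $[1,\infty)$ and the monotonicity of $x\mapsto x\sqrt{\log(8n/x)}$ on $(0,n]$. This gives
\[
\sqrt k\,\|(A-M)\one_V\|_2\le5n_0+|V|\sqrt{\gamma\log(8n/|V|)}\le5n_0+\frac3{\sqrt L}\|\one_V\|_* ,
\]
where the last step uses $\gamma\log8\le9/L$ and $|V|\lambda_{|V|}\le\|\one_V\|_*$. A nonnegative vector satisfies
\[
v=\int_0^{\|v\|_\infty}\one_{\{v>a\}}\,da,\qquad\|v\|_*=\int_0^{\|v\|_\infty}\|\one_{\{v>a\}}\|_*\,da .
\]
Integrating, and treating positive and negative parts separately, proves \eqref{residual}.

Now let $\|v\|_2\le1$ and $\|v\|_*\le\sqrt r$. Write $v=v'+v''$, where $v'$ keeps the $n_0$ largest entries. Since $\lambda_{n_0}^2\ge L/4$,
\[
n_0\|v''\|_\infty\le\|v'\|_1\le\sqrt r/\lambda_{n_0}\le2\sqrt k .
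\]
Thus $\|Av'\|_2\le3$ by \eqref{blocks}, and $\|(A-M)v''\|_2\le26$ by \eqref{residual}. So $Av$ lies within distance $29$ of $Mv''\in\sqrt r\,MK$. The columns of $\sqrt r\,M$ have norm at most $\sqrt L$. By Lemma \ref{lem:sorted}(a), the set $\sqrt r\,MK$ is covered by at most $e^{L/4}\le\sqrt\Lambda$ balls of radius $2\sqrt{C_0}$.
\end{proof}

\begin{lemma}[Exceptional Columns]\label{lem:exceptional}
There is a set $E\subset[n]$ with $|E|\le\frac12\sqrt{kn}$ such that
\begin{equation}\label{head}
\|h_{E^c}\|_2\le C\,\Phi_r(h)\qquad\text{for all $q$-sparse }h.
\end{equation}
\end{lemma}

\begin{proof}
Let $C_2=2(C_1+1)/\kappa$, and start with $E=\emptyset$. As long as there is a $q$-sparse $h$ with $\Phi_r(h)\le1$ and $\|h_{E^c}\|_2>C_2$, select one and add its support to $E$.

At each step, all earlier selections are supported in the current $E$. The selected vectors are therefore more than $C_2$ apart, and by \eqref{rip} their images are more than $2(C_1+1)$ apart. Each image lies within distance one of $\mathcal Y$, by the definition of $\Phi_r$. Lemma \ref{lem:cover} thus allows at most $\sqrt\Lambda$ selections, so $|E|\le q\sqrt\Lambda\le\frac12\sqrt{kn}$. When the process stops, \eqref{head} holds with $C=C_2$ by homogeneity.
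\end{proof}

\noindent\textbf{Putting it all together.}
Take the sets $\mathcal N_j$ from the majorizing measure theorem, and let $z^{(j)}$ be a point of $\mathcal N_j$ nearest to $z\in T$. Choose $j_0$ with $t/16<2^{j_0}\le t/8$. For $j>j_0$, put $t_j=2^{j+3}>t$.

There are at most $e^{t_j/4}$ increments $u=z^{(j)}-z^{(j-1)}$ at level $j$. Apply Lemma \ref{lem:upper} with $t_j$ to each of them, and use \eqref{phi}. Except with probability $\sum_{j>j_0}2e^{-3t_j/4}\le Ce^{-t/2}$, all increments at all levels satisfy $\Phi_t(\Pi u)\le13\sqrt{t_j/t}\,\|u\|_2$. Since $z^{(j)}\to z$, summation gives
\begin{equation}\label{chain}
\Phi_t\big(\Pi(z-z^{(j_0)})\big)+\|z-z^{(j_0)}\|_2\le C\,\frac{\omega(T)}{\sqrt r}\qquad\text{for all }z\in T.
\end{equation}

Write each $x\in\mathcal N_{j_0}$ as $x=h+u$, where $h$ keeps the $q-1$ largest entries, so that $\|u\|_2=\tau(x)$. There are at most $e^{t/8}$ such points. By Lemmas \ref{lem:lower} and \ref{lem:upper}, except with probability $6e^{-7t/8}$ they all satisfy
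\[
c_2\|u\|_2\le\Phi_t(\Pi x),\qquad\Phi_t(\Pi u)\le13\|u\|_2 .
\]
In that case $\Phi_r(\Pi h)\le\Phi_t(\Pi h)\le\Phi_t(\Pi x)+\Phi_t(\Pi u)\le C\Phi_t(\Pi x)$. By \eqref{head},
\[
\|(\Pi x)_{E^c}\|_2\le\|(\Pi h)_{E^c}\|_2+\|u\|_2\le C\Phi_t(\Pi x).
\]
Take $x=z^{(j_0)}$. By \eqref{phi} and \eqref{chain}, $\Phi_t(\Pi x)\le\|A\Pi z\|_2+C\omega(T)/\sqrt r$. One more use of \eqref{chain} proves \eqref{maini}.

For part (ii), note that $A'$ satisfies \eqref{rip} and that $n'\ge n/2$. Mark the quantities associated with $A'$ by a prime. Then $r/2\le r'\le r$, and $\|v\|_*\le\sqrt2\,\|v\|_*'$ for $v$ supported on $E^c$. Hence $\Phi_r(h)\le\sqrt2\,\Phi'_{r'}(h)$ for $h$ supported on $E^c$. It follows that $A'$ satisfies \eqref{head} with an empty exceptional set. The argument above used $E$ only through \eqref{head}, so applying it to $A'$ proves \eqref{mainii}. \qed

\subsection{Proof of the Weighted Result}\label{sec:proofweighted}

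We keep the normalizations of Section \ref{sec:proof}. Write the failure probability in Theorem \ref{thm:main} as $Ce^{-4b}$, where $b$ is a constant multiple of $r$. Take $c_0$ small enough that $\sum_ip_i\le b$.

\medskip\noindent\textbf{Covering the weighted ball.}
Let $\|z\|_{1,w}\le b$, and round each $z_i$ toward zero to an integer multiple $l_iw_i$ of $w_i$. Then $\sum_i|l_i|w_i^2\le b$. Since $e^{-w_i^2}=p_i/e$, the number of possible rounded vectors is at most
\[
e^b\prod_i\sum_{l\in\mathbb Z}e^{-|l|w_i^2}\le e^b\prod_i(1+2p_i)\le e^{3b}.
\]
The rounding error $u$ satisfies $|u_i|\le\min\{|z_i|,w_i\}$, so it lies in
\[
T=\{u:\|u\|_{1,w}\le b,\ \|u\|_2^2\le b\}.
\]
Using $\E(|g_i|-2w_i)_+^2\le e^{-2w_i^2}\le p_i$, we get
\[
\omega(T)\le2b+\sqrt b\,\Big(\sum_i\E(|g_i|-2w_i)_+^2\Big)^{1/2}\le3b .
\]
The width is invariant under translation. Apply \eqref{maini} to the translates of $T$ by all rounded vectors, and scale a general $z\ne0$ so that $\|z\|_{1,w}=b$. With probability at least $1-Ce^{-b}$, we obtain
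\[
\|(\Pi z)_{E^c}\|_2\le C\big(\|A\Pi z\|_2+r^{-1/2}\|z\|_{1,w}\big)\qquad\text{for all }z\in\R^n .
\]
This event does not depend on the signs $\sigma_i$, because $\|\cdot\|_{1,w}$ is invariant under sign changes. So if $B$ is the matrix with columns $a_{\pi(1)},\dots,a_{\pi(n)}$, then with the same probability,
\begin{equation}\label{weightedl2}
\|z_{\pi^{-1}(E^c)}\|_2\le C\Delta(z)\quad\text{for all }z,\qquad\text{where }\ \Delta(z)=\|Bz\|_2+r^{-1/2}\|z\|_{1,w}.
\end{equation}
For part (ii), let $B$ be the reordered $A'$. The same argument with \eqref{mainii} gives $\|z\|_2\le C\Delta(z)$ for all $z$. The constants so far do not depend on $c_0$.

\medskip\noindent\textbf{The null space inequality.}
We show that, for small enough $c_0$,
\begin{equation}\label{nsp}
\|z_S\|_{1,w}\le\tfrac14\sqrt r\,\Delta(z)=\tfrac14\|z\|_{1,w}+\tfrac14\sqrt r\,\|Bz\|_2\qquad\text{for all }z .
\end{equation}
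In part (ii), this holds for all admissible $S$ at once, since $\|z_S\|_{1,w}\le\sqrt{H(S)}\,\|z\|_2\le C\sqrt{c_0r}\,\Delta(z)$.

In part (i), let $S_E=S\cap\pi^{-1}(E)$. Since $w_i\ge1$, the second bound in \eqref{blocks} gives $\|z\|_2\le C\sqrt L\,\Delta(z)$. If $H(S_E)\le c_0k$, then by \eqref{weightedl2},
\[
\|z_S\|_{1,w}\le\sqrt{H(S)}\,\|z_{\pi^{-1}(E^c)}\|_2+\sqrt{H(S_E)}\,\|z\|_2\le C\sqrt{c_0r}\,\Delta(z),
\]
which again gives \eqref{nsp}.

The variable $H(S_E)$ is the sum of a sample drawn without replacement from numbers in $[0,\log(en)]$. Its mean $\mu$ is at most $c_0r\Lambda^{-1/2}$, so $e\mu/(c_0k)\le eL\Lambda^{-1/2}\le\Lambda^{-1/4}$. The Chernoff bound $\Prob(H(S_E)\ge a)\le(e\mu/a)^{a/\log(en)}$ applies to such samples by Hoeffding's comparison \cite[Theorem 4]{Hoeffding}. Together with Markov's inequality, it gives
\[
\Prob\big(H(S_E)>c_0k\big)\le\Lambda^{-\frac14\max\{1,\;c_0k/\log(en)\}}\le Cn^{-c}.
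\]
For the last step, use the first term of the maximum when $k\le\sqrt n$ and the second when $k>\sqrt n$.

\medskip\noindent\textbf{The error bounds.}
Let $z=\hat x-x$. Feasibility gives $\|Bz\|_2\le2\epsilon$, and minimality gives $\|z\|_{1,w}\le2\|z_S\|_{1,w}+2\|x_{S^c}\|_{1,w}$. By \eqref{nsp},
\[
\|z\|_{1,w}\le\tfrac12\|z\|_{1,w}+\sqrt r\,\epsilon+2\|x_{S^c}\|_{1,w},
\]
which is \eqref{errl1}. In part (ii), substituting \eqref{errl1} into $\|z\|_2\le C\Delta(z)$ gives \eqref{errl2}. \qed

\section{Sharpness of the Results}\label{sec:sharp}

\subsection{A Lower Bound for Every Product Prior}

The following is a weighted version of the volume argument in \cite{DIPW}. Recall $\mathcal H$ from Remark \ref{rem:entropy}.

\begin{prop}\label{prop:lower}
Let $S$ contain each index $i$ independently with probability $p_i\in[1/n,1]$, and suppose that $\mathcal H\ge200\log(en)$. Let $B$ be an $m\times n$ matrix with columns of norm at most $2$. Suppose that there are a decoder and a family of supports of probability at least $1/2$ such that
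\[
\|\hat x-x\|_{1,w}\le\Gamma\sqrt{\mathcal H}\,\epsilon
\]
whenever the support of $x$ is in the family and the input $(y,\epsilon)$ satisfies $\|y-Bx\|_2\le\epsilon$. Then
\[
m\log(1+192\Gamma)\ge\mathcal H/120 .
\]
\end{prop}

\begin{proof}
Let $x=\sum_{i\in S}\sigma_iw_ie_i$ with independent random signs. The variance of $H(S)$ is at most $\mathcal H\log(en)$, and $\E\|Bx\|_2^2\le4\mathcal H$. Call $x$ \emph{good} if $S$ is in the family, $H(S)\ge\mathcal H/2$ and $\|Bx\|_2\le6\sqrt{\mathcal H}$. By the inequalities of Chebyshev and Markov, $x$ is good with probability at least $1/4$.

Cover the ball of radius $6\sqrt{\mathcal H}$ in $\R^m$ by at most $(1+192\Gamma)^m$ balls of radius $\epsilon=\sqrt{\mathcal H}/(16\Gamma)$. Fix a good outcome $x'$, with support $S'$, whose image lies in one of these balls. If $x$ is good and its image lies in the same ball, then applying the decoder to the center shows that $\|x-x'\|_{1,w}\le\mathcal H/8\le H(S')/4$. This forces
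\[
Y:=\sum_{i\in S'}w_i^2\,\one_{\{x_i=x_i'\}}\ge\tfrac34H(S').
\]
On the other hand,
\[
\E e^{Y/2}=\prod_{i\in S'}\Big(1+\frac{\sqrt{ep_i}-p_i}2\Big)\le e^{e|S'|/8}\le e^{0.34H(S')}.
\]
The event therefore has probability at most $e^{-0.035H(S')}\le e^{-\mathcal H/60}$. Summing over the balls gives $1/4\le(1+192\Gamma)^me^{-\mathcal H/60}$, and $\log4\le\mathcal H/120$.
\end{proof}

There are matrices with $\delta_k\le1/2$ and $O(r)$ rows, and $r\ge\log(en)$. For these matrices, once $\mathcal H$ exceeds a large constant times $r$, no ordering of the columns and no decoder can achieve \eqref{errl1} on half of the supports. In this sense, both the level $k\log(en/k)$ and the weights \eqref{weights} are optimal up to constants for every product prior.

\subsection{Three Examples}\label{sec:examples}

\noindent\textbf{The permutation is needed.}
Let $2k$ divide $n$. Split $[n]$ into blocks of size $2k$, and let $A$ subtract from a vector its mean on each block. Then $\delta_k\le1/2$, but $A\one_V=0$ for every block $V$. Even exact knowledge that the support is $V$ does not determine the signal.

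Signs and deletions do not repair this. If $|E|\le\sqrt{kn}$, then some block has $|V\cap E|/|V|\le\sqrt{k/n}$, and $z=\one_{V\setminus E}$ satisfies $\|Az\|_2^2\le\sqrt{k/n}\,\|z\|_2^2$. The unit sphere of $\R^{V\setminus E}$ is invariant under signs and has squared width at most $2k$. So without the permutation, \eqref{mainii} fails as $n/k\to\infty$.

\medskip\noindent\textbf{The exceptional set is needed.}
Let
\begin{equation}\label{example}
Az=\Big(z_1+\frac1{4\sqrt k}\sum_{j\ge2}z_j,\ z_2,\ \dots,\ z_n\Big).
\end{equation}
For $k$-sparse $z$ we have $\|Az-z\|_2\le\|z\|_2/4$, so $\delta_k\le9/16$. Let $T$ consist of all vectors with one entry $\pm1$ and every other entry $\pm4\sqrt k/(n-1)$. This set is invariant under $\Pi$, and $\omega(T)\le\sqrt{2\log(2n)}+4\sqrt k$. It contains the vector with first entry $1$ and all other entries negative, for which $\|z\|_2\ge1$ and $\|Az\|_2=4\sqrt{k/(n-1)}$. If $k\to\infty$ and $n/k\to\infty$, then $\omega(T)^2=o(r)$, so \eqref{maini} fails with $E=\emptyset$.

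\medskip\noindent\textbf{There is no matching upper bound.}
Keep the matrix \eqref{example}, and let $T=\{\pm s^{-1/2}\}^s\times\{0\}^{n-s}$. This is a set of unit vectors with $\omega(T)^2\le s$. For every $\Pi$, aligning the signs gives
\[
\max_{z\in T}\|A\Pi z\|_2\ge\frac{s-1}{4\sqrt{ks}},
\]
and the same holds after deleting columns. For $s\asymp r$, the right side has order $\sqrt{\log(en/k)}$. Thus Theorem \ref{thm:main} cannot be obtained from a two-sided embedding theorem for $A\Pi$ of the kind proved in \cite{KW,ORS,Men}.

\section{Discussion}\label{sec:discussion}

We have shown that, for recovery, the RIP of order $k$ is worth a constant times $k\log(en/k)$ Gaussian measurements, once the prior information is in typical position. For weighted $\ell_1$-minimization, this extends the full saving from support information to every RIP matrix, with one choice of weights that does not depend on the matrix.

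Several questions remain. Our constants are not optimized, and the proof does not show how the admissible width grows as $\delta\to0$. The set $E$ is found by a search over sparse vectors, and we do not know an efficient way to compute it. Theorem \ref{thm:weighted}(i) and Corollary \ref{cor:estimates} do not require knowing it. Finally, it would be interesting to know whether Theorem \ref{thm:weighted} holds under a null space property alone, which would cover adjacency matrices of expanders.

\end{document}
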